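# A Reduction from Logit Choice to Independent Demand for Network Revenue Management with Arbitrary Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, in a large market, network revenue management under mixed logit choice reduces to network revenue management under independent demand, even when every flight leg has few seats. Suppose that $N$ customers are expected from $K\le N$ logit segments, with constant arrival rates and possibly overlapping consideration sets. Suppose also that an itinerary uses at most $L$ seats and that the total preference weight of a segment is at most $W$ times its no-purchase weight. We construct an explicit family of independent demand problems with the original legs and fares, some added virtual legs, and demand rates fixed before sales begin. The largest optimal value in this family differs from the optimal expected revenue under choice by $O(LWK^{1/5}N^{4/5})$ times the largest fare. This bound does not involve the number of legs, the number of itineraries or the capacities. For one segment, a simpler family has error $O(\sqrt{N\log N})$, with no dependence on $L$ or $W$. For parallel flights with fixed $K$, $W$ and $\epsilon$, and $N$ above a threshold that depends only on these three, we compute in polynomial time a policy that loses at most $\epsilon N$ times the largest fare.

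*Keywords.* network revenue management, customer choice behavior, mixed logit, independent demand, randomized linear program.

---

Much of the machinery of network revenue management was built for independent demand, where closing one itinerary has no effect on the requests for the others. Customers who choose among itineraries violate this assumption, since some of the demand for a closed itinerary is recaptured by open ones. One would like to keep the machinery and change its inputs. The question is whether a problem with customer choice can be replaced by an independent demand problem on the same network.

Kunnumkal and Topaloglu (2010) propose such a replacement. They solve a mixed integer program to obtain a calendar of offer sets and treat the purchase probabilities under this calendar as independent demands. They then apply the randomized linear program of Talluri and van Ryzin (1999). Their justification is asymptotic: the value of the mixed integer program approaches the optimal expected revenue, in ratio, when the network is fixed and all capacities grow with the horizon. In that regime demand uncertainty vanishes to first order. Sampling matters most when the legs have few seats, and there, as Section 2 shows, every calendar can lose a constant fraction of the optimal revenue.

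We give a replacement that remains accurate with small capacities. It fixes in advance the total preference weight that is open to each segment, and it leaves the identity of the low-weight itineraries to be decided as sales unfold. Fixing these totals fixes the denominators of the logit probabilities, which makes the demands independent. Virtual legs keep sales consistent with the totals. For bounded $L$ and $W$, the error per customer vanishes as the number of customers per segment grows, however the network grows in the meantime. The error is additive, so it is a vanishing fraction of the optimal revenue when that revenue is of order $N$ times the largest fare.

The closest earlier reductions are the fare transformations of Fiig et al. (2010) and Walczak et al. (2010). They convert choice among fares that use the same legs into independent demand, but do not cover substitution between itineraries on different legs. Gallego et al. (2015) handle such substitution in a deterministic sales-based linear program, whose scale and balance constraints suggest the form of our demands and virtual legs. Talluri (2010) and Kunnumkal (2014) give other ways of sampling under choice. To our knowledge, no earlier reduction preserves the optimal value of the stochastic problem, up to a vanishing error per customer, uniformly over networks and capacities.

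Existing performance guarantees under choice are mainly of two kinds. The first kind holds the network fixed. Liu and van Ryzin (2008) prove asymptotic optimality, Jasin and Kumar (2012) obtain bounded loss under nondegeneracy, and Li et al. (2026) remove nondegeneracy for a single logit segment, with a constant that depends on the network. The second kind allows arbitrary capacities and guarantees a constant fraction of the optimum; see Ma et al. (2020), Ma et al. (2021) and Fadin and Topaloglu (2026). Aouad and Segev (2023) give an approximation scheme for choosing initial inventories under one logit model, but their firm does not control the offer sets.

Our contributions are as follows. 1) We prove the reduction for mixed logit choice, with the error stated in the abstract. It yields a randomized linear program that lies, up to this error, between the optimal revenue and the choice based deterministic linear program. 2) For one segment, we obtain an error of $O(\sqrt{N\log N})$ for every network and all preference weights. 3) For parallel flights with many customers, a fixed number of segments and bounded weights, we obtain a polynomial time additive approximation scheme.

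Section 1 states the model, and Section 2 shows why a calendar is not enough. Section 3 defines the transformed problem, and Section 4 proves that it is accurate. Section 5 treats the two special cases.

## 1 PROBLEM FORMULATION

The network has legs $i\in\mathcal L$ with integer capacities $c_i$. Itinerary $j\in\mathcal J$ has fare $r_j$ and takes $a_{ij}\in\{0,1,2,\dots\}$ seats on leg $i$. We measure money in units of the largest fare, so $0\le r_j\le 1$. We let $L\ge1$ satisfy $\sum_i a_{ij}\le L$ for all $j$.

There are $\tau$ periods and $K$ segments. At most one customer arrives in a period, and she belongs to segment $l$ with probability $\lambda_l>0$. We write $\lambda=\sum_l\lambda_l$ and $N=\lambda\tau$. Segment $l$ gives weight $v_{jl}\ge0$ to itinerary $j$ and weight one to not purchasing. We write $v_l(S)=\sum_{j\in S}v_{jl}$ and let $W\ge1$ satisfy $v_l(\mathcal J)\le W$ for all $l$. The firm does not observe the segment. If it offers $S$, then itinerary $j$ is requested with probability

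$$P_j(S)=\mathbf 1(j\in S)\sum_l\frac{\lambda_lv_{jl}}{1+v_l(S)}.$$

This includes the logit model with disjoint consideration sets used by Kunnumkal and Topaloglu (2010). Removing an itinerary from $S$ never lowers the request probability of another.

With $a_j=(a_{ij}:i\in\mathcal L)$ and $V_{\tau+1}=0$, the value functions satisfy

$$V_t(x)=V_{t+1}(x)+\max_{S\subset\{j:\,a_j\le x\}}\ \sum_jP_j(S)\big[r_j+V_{t+1}(x-a_j)-V_{t+1}(x)\big].$$

The optimal expected revenue is $V=V_1(c)$. Memory and private randomization do not increase it. Except in Section 5.1, we take the periods to be short in the following sense.

**Assumption 1** *We have $\lambda W\le1/2$.*

Any problem can be brought to this form by splitting its periods while keeping $N$ fixed, and doing so changes $V$ by at most $2\sqrt N+2$. Indeed, if $X$ is the number of arrivals, then a policy can be transferred to or from the problem with exactly $\lfloor N\rfloor$ customers at a cost of at most $\mathbb E|X-\lfloor N\rfloor|\le\sqrt N+1$.

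We put $p_j=\sum_l\lambda_lv_{jl}$. Then $P_j(S)\le p_j$ and $\sum_jp_j\le\lambda W\le1/2$. The next lemma is a known sampling device; see Feng et al. (2024).

**Lemma 1** *Let $S$ be a possibly random set and let $0\le y_j\le\mathbb EP_j(S)$ for all $j$. There is a random subset of $\{j:y_j>0\}$ under which each $j$ is requested with probability exactly $y_j$.*

**Proof:** By conditioning on $S$ and using the targets $y_jP_j(S)/\mathbb EP_j(S)$, we may take $S$ to be fixed. Assign probability to the set of itineraries with unmet targets until one more target is met, and repeat. An itinerary $j$ whose target is met last receives at least $P_j(S)$ per unit of assigned probability, so the total assigned is at most one. Assign the rest to the empty set. $\square$

We may therefore let the firm offer any set and deny any request, without changing $V$. Lemma 1 reproduces the sale probabilities of such a policy. When no sale occurs, the denied request, if any, can be drawn privately from its conditional distribution.

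## 2 INDEPENDENT DEMAND FROM A FIXED CALENDAR

The choice based deterministic linear program of Liu and van Ryzin (2008) can be written as

$$Z_{LP}=\max\Big\{\tau\, r\cdot y\ :\ \tau\sum_ja_jy_j\le c,\ \ y\in\operatorname{conv}\{P(S):S\subset\mathcal J\}\Big\}.$$

A calendar $S_1,\dots,S_\tau$ defines an independent demand problem with request probabilities $P_j(S_t)$. Both approximations can be wrong to first order in a large market.

**Example 1** There are $n$ parallel legs, each with one seat and one itinerary of fare one. There is one segment, with $v_j=1/n$, $\lambda=1/2$ and $\tau=2n$. Thus $K=L=W=1$ and $N=n$. Offering everything gives $Z_{LP}=0.5n$.

After $k$ sales, the largest possible purchase probability of a customer is $(n-k)/(2n-k)$, attained by offering all remaining seats. The expected number of customers needed for $xn$ sales is then $n(x-\ln(1-x))+O(1)$. By the law of large numbers, $V/n\to x^*\approx0.433$, where $x^*-\ln(1-x^*)=1$.

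Under any calendar, the expected demands $d_j$ sum to at most $n/2$, and each request probability is at most $1/n$. Even with hindsight, the expected revenue is at most

$$\sum_j(1-e^{-d_j})+O(1)\le n(1-e^{-1/2})+O(1)\approx0.393n.$$

The calendar loses about nine percent because it cannot recapture the demand for sold-out legs. Which legs sell out is unpredictable, but their total weight is predictable. The next section uses this distinction.

## 3 TRANSFORMED PROBLEM AND RANDOMIZED LINEAR PROGRAM

Fix a positive integer $M$ with $KM^5\le N$. Divide the horizon into $B=M^2$ consecutive *epochs* whose lengths $w_b$ differ by at most one. Since $B\le\tau$, we have $w_b\le2\tau/M^2$.

Call itinerary $j$ *major* if $v_{jl}>1/M$ for some $l$, and *minor* otherwise. The set $\mathcal H$ of major itineraries has at most $KWM$ elements. A *plan* $\sigma$ specifies two things for each epoch $b$:

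- a set $H_b\subset\mathcal H$ of major itineraries that may be sold;
- for each segment $l$, a budget $s_{lb}\in\{0,1/M,\dots,\lceil WM\rceil/M\}$ for the total weight of the open minor itineraries.

Since $2^x(x+2)\le e^{2x}$ for $x\ge1$, the number of plans is at most

$$\big[2^{KWM}(WM+2)^K\big]^B\le e^{2KWM^3}. \tag{1}$$

Given a plan, define

$$\theta_{lb}=\frac{\lambda_l}{1+v_l(H_b)+s_{lb}},\qquad f_{jb}=\mathbf 1(j\notin\mathcal H\setminus H_b)\sum_l\theta_{lb}v_{jl},\qquad g_{jlb}=\mathbf 1(j\notin\mathcal H)\,\frac{\theta_{lb}v_{jl}}{f_{jb}}.$$

Here and below, $0/0=0$. Note that $f_{jb}\le p_j$ and $0\le g_{jlb}\le1$.

The *transformed problem* has the original legs, capacities and fares. In each period of epoch $b$, a request for itinerary $j$ arrives with probability $f_{jb}$, independently of the past and of all decisions. The firm accepts or denies it, subject to the leg capacities. For each pair $(l,b)$ there is also a *virtual leg* of capacity $w_b\theta_{lb}s_{lb}$. A sale of $j$ in epoch $b$ uses $g_{jlb}$ units of this leg, and each unit of overflow costs one. We write $I(\sigma)$ for the optimal expected revenue net of overflow costs.

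Thus a minor sale is charged to the segments in proportion to their shares of its demand. With disjoint consideration sets, it takes one unit of a single virtual leg, which then acts as a booking limit for that segment and epoch.

Since demand is now independent, we can sample the total demand $D_{jb}$ for each itinerary in each epoch and solve

$$\begin{aligned}\max\quad&\sum_{j,b}r_jy_{jb}-\sum_{l,b}o_{lb}\\ \text{subject to}\quad&\sum_{j,b}a_{ij}y_{jb}\le c_i&&\text{for all }i\\&\sum_jg_{jlb}y_{jb}\le w_b\theta_{lb}s_{lb}+o_{lb}&&\text{for all }l,b\\&0\le y_{jb}\le D_{jb},\quad o_{lb}\ge0&&\text{for all }j,l,b.\end{aligned}\tag{2}$$

We let $Z_{RLP}$ be the maximum over plans of the expected optimal value of problem (2).

## 4 ASYMPTOTIC OPTIMALITY

We show that $\max_\sigma I(\sigma)$ is close to $V$. There are two difficulties. First, the virtual legs constrain the open weight only on average over an epoch. Second, an optimal policy under choice may adapt the open weight to sales, and on a general network that weight need not concentrate. We begin with three general lemmas and then prove the two inequalities.

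For a vector $Q$ of request counts, define

$$G(Q)=\sum_jr_jQ_j-\sum_i\Big(\sum_ja_{ij}Q_j-c_i\Big)^+.$$

This is the revenue when all requests fit. With $e_j$ the $j$th unit vector, we have

$$r_j-L\le G(Q+e_j)-G(Q)\le r_j. \tag{3}$$

The first lemma lets the firm follow a simulated process.

**Lemma 2** *Suppose that a simulated process generates at most one request per period, with conditional probabilities $y_{jt}$ given its past and with final counts $Q$. Suppose that the firm, knowing this past, receives a real request for $j$ in period $t$ with conditional probability $y'_{jt}$. Then it can respect the leg capacities, accept only requests that coincide with simulated ones, and collect expected fares of at least*

$$\mathbb E\,G(Q)-\mathbb E\sum_{t,j}(y_{jt}-y'_{jt})^+.$$

**Proof:** After seeing the real outcome of a period, draw the simulated outcome from a maximal coupling. Both are then requests for $j$ with probability $\min\{y_{jt},y'_{jt}\}$, and the simulated process keeps its law.

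Serve the simulated requests in order whenever they fit. If leg $i$ blocks $k\ge1$ of them, then the total simulated demand for its seats is at least $c_i+k$. The served requests are therefore worth at least $G(Q)$. Accept a real request exactly when it coincides with a served simulated request. Each unmatched simulated request costs at most one. $\square$

The second lemma bounds the cost of deciding in advance a feature of the sample path. It is a form of the coupling argument of Marton (1986, 1996). Exploiting a summary with few possible values is also in the spirit of Chatterjee and Dembo (2016).

**Lemma 3** *Let a request sequence have conditional probabilities $y_{jt}$ and at most $N$ requests in expectation. Let $\sigma$ be a function of the whole sequence that takes at most $e^h$ values. Let $y^\sigma_{jt}$ be the probability of a request for $j$ in period $t$, given the past and $\sigma$. Then*

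$$\mathbb E\sum_{t,j}(y^\sigma_{jt}-y_{jt})^+\le\sqrt{2Nh}.$$

**Proof:** Let $\psi(a,b)=a\ln(a/b)-a+b\ge0$. For $0<b\le a$, its second derivative in $b$ is at least $1/a$, so $\psi(a,b)\ge(a-b)^2/(2a)$. Hence $(a-b)^+\le\sqrt{2a\psi(a,b)}$.

Let index $0$ stand for no request. By the chain rule for relative entropy,

$$\mathbb E\sum_t\sum_{j\in\mathcal J\cup\{0\}}\psi(y^\sigma_{jt},y_{jt})$$

equals the entropy of $\sigma$, which is at most $h$. Also, $\mathbb E\sum_t\sum_{j\in\mathcal J}y^\sigma_{jt}\le N$. The Cauchy–Schwarz inequality finishes the proof. $\square$

For the third lemma, let $\mathcal E_b$ be a finite subset of $\prod_j[0,p_j]$, let $\mathcal Y_b$ be its convex hull, and let $\varphi_b$ be a continuous convex function on $\mathcal Y_b$. In each period $t$ of epoch $b$, a controller adaptively chooses a vector $y_t\in\mathcal Y_b$ of request probabilities. With $\bar y_b$ the average of these vectors over the epoch, its objective is

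$$\mathbb E\Big\{G(Q)-\sum_b\varphi_b(\bar y_b)\Big\}.$$

Let $R$ be the optimal value. Let $R'$ be the optimal value when one vector, chosen at the start of an epoch, must be used throughout that epoch. Let $R''$ be the optimal value when this vector must also lie in $\mathcal E_b$.

**Lemma 4** *Let $\Delta=2LWN/M$. Then $R\le R'+\Delta$. If all $\varphi_b$ vanish, then also $R'\le R''+\Delta$.*

The proof combines an interpolation of the kind used by Guerra and Toninelli (2002) with a one-sided, discrete analogue of the martingale property of bid prices found by Akan and Ata (2009).

**Proof:** We use two auxiliary problems indexed by $\alpha\in[0,1]$.

In *Problem A*, the controller chooses $z_b\in\mathcal Y_b$ at the start of epoch $b$ and $y_t\in\mathcal Y_b$ in each period. The request probabilities are $\alpha y_t+(1-\alpha)z_b$, and the epoch costs $\alpha\varphi_b(\bar y_b)+(1-\alpha)\varphi_b(z_b)$. The optimal value is $R$ at $\alpha=1$ and $R'$ at $\alpha=0$.

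In *Problem B*, which we use when the costs vanish, the controller chooses a distribution on $\mathcal E_b$ at the start of epoch $b$. Its mean is $z_b$, and the controller observes a draw $Z_b$ from it. The request probabilities throughout the epoch are $\alpha z_b+(1-\alpha)Z_b$. The optimal value is $R'$ at $\alpha=1$ and $R''$ at $\alpha=0$.

*Step 1: marginal values move slowly.* Fix either problem and $\alpha$. The state after period $t$ is $(Q_t,\xi_t)$, where $Q_t$ counts the requests so far. In Problem A, $\xi_t$ holds $z_b$ and the running sum of the vectors $y_t$ in the epoch. In Problem B, it holds $(z_b,Z_b)$. In both cases $\xi_t$ is determined before the request in period $t$.

Let $U_t(Q,\xi)$ be the optimal expected terminal payoff less future costs. By continuity and compactness, some deterministic policy is optimal from every state. Under this policy, define

$$\beta_{jt}=U_t(Q_t+e_j,\xi_t)-U_t(Q_t,\xi_t),\qquad m_{jt}=U_t(Q_{t-1}+e_j,\xi_t)-U_t(Q_{t-1},\xi_t).$$

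The available actions, costs and request probabilities do not depend on $Q$. Therefore (3) gives $r_j-L\le\beta_{jt}\le r_j$. Moreover, the actions that are optimal at $(Q_{t-1},\xi_{t-1})$ can be used at $(Q_{t-1}+e_j,\xi_{t-1})$. Subtracting the optimality equation at the first state from the resulting inequality at the second shows that $\beta_{jt}$ is a supermartingale. Thus $\gamma_{jt}=r_j-\beta_{jt}$ is a submartingale with values in $[0,L]$.

Let $t_b$ be the last period before epoch $b$, with $t_1=0$ and $t_{B+1}=\tau$. Put $\eta_{jb}=\mathbb E\gamma_{j,t_{b+1}}^2-\mathbb E\gamma_{j,t_b}^2$, so that $\sum_b\eta_{jb}\le L^2$. For $t$ in epoch $b$, nonnegativity and the submartingale property give

$$\mathbb E(\beta_{jt}-\beta_{j,t_b})^2\le\mathbb E\gamma_{jt}^2-\mathbb E\gamma_{j,t_b}^2\le\eta_{jb}.$$

Given everything before the request in period $t$, there is no request with probability at least $1/2$, and in that case $\beta_{jt}=m_{jt}$. Hence $\mathbb E(m_{jt}-\beta_{j,t_b})^2\le2\eta_{jb}$. Using $\sum_bw_b^2\le2\tau^2/M^2$ and the Cauchy–Schwarz inequality, we obtain

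$$\sum_b\sum_{t\in b}\sum_jp_j\,\mathbb E|m_{jt}-\beta_{j,t_b}|\ \le\ \sum_jp_j\sum_bw_b\sqrt{2\eta_{jb}}\ \le\ \lambda W\,\frac{2L\tau}{M}=\Delta. \tag{4}$$

*Step 2: differentiation in $\alpha$.* View a policy as a map from histories of requests and draws to actions. Its value is a polynomial in $\alpha$, with degree and coefficients bounded uniformly over policies. The optimal value $U(\alpha)$ is therefore Lipschitz. At each $\alpha\in(0,1)$ where $U$ is differentiable, its derivative equals that of the value of the policy in Step 1. It suffices to prove $U'(\alpha)\le\Delta$ at these points.

We use the following fact. If only the request probabilities in period $t$ are changed, by a history-dependent vector $d$, then the value of this policy changes by $\mathbb E\{d\cdot m_t\}$.

In Problem B, the vector $z_b-Z_b$ has conditional mean zero at time $t_b$. Its $j$th coordinate is at most $p_j$ in absolute value. By (4),

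$$U'(\alpha)=\mathbb E\sum_b\sum_{t\in b}(z_b-Z_b)\cdot m_t=\mathbb E\sum_b\sum_{t\in b}(z_b-Z_b)\cdot(m_t-\beta_{t_b})\le\Delta.$$

In Problem A, we have

$$U'(\alpha)=\mathbb E\sum_b\Big[\sum_{t\in b}(y_t-z_b)\cdot m_t-\varphi_b(\bar y_b)+\varphi_b(z_b)\Big]. \tag{5}$$

Let $z'_b$ be the conditional expectation of $\bar y_b$ at time $t_b$. For one epoch $b$, replace $z_b$ by $z_b+\varepsilon(z'_b-z_b)$, and keep all other decisions as the same functions of the request history. This cannot improve the value. By convexity, it raises $\varphi_b(z_b)$ by at most $\varepsilon[\varphi_b(z'_b)-\varphi_b(z_b)]$. Dividing by $\varepsilon(1-\alpha)$ and letting $\varepsilon\downarrow0$ gives

$$\mathbb E\Big[\sum_{t\in b}(z'_b-z_b)\cdot m_t-\varphi_b(z'_b)+\varphi_b(z_b)\Big]\le0.$$

Combine this with (5) and with Jensen's inequality $\mathbb E\varphi_b(z'_b)\le\mathbb E\varphi_b(\bar y_b)$. Since $\sum_{t\in b}(y_t-z'_b)$ has conditional mean zero at time $t_b$, we get

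$$U'(\alpha)\le\mathbb E\sum_b\sum_{t\in b}(y_t-z'_b)\cdot m_t=\mathbb E\sum_b\sum_{t\in b}(y_t-z'_b)\cdot(m_t-\beta_{t_b})\le\Delta.\qquad\square$$

We can now show that no plan overstates the optimal revenue by much.

**Lemma 5** *For every plan $\sigma$, we have $I(\sigma)\le V+4LWN/M$.*

**Proof:** Apply Lemma 4 with

$$\mathcal Y_b=\prod_j[0,f_{jb}],\qquad\varphi_b(y)=w_b\sum_l\Big(\sum_jg_{jlb}y_j-\theta_{lb}s_{lb}\Big)^+.$$

The conditional sale probabilities $y_t$ of an optimal policy for the transformed problem lie in $\mathcal Y_b$, and its fares equal $G$ of its sales. The realized load on virtual leg $(l,b)$ differs from $\sum_{t\in b}\sum_jg_{jlb}y_{jt}$ by a sum of martingale differences. The variance of this sum is at most $w_b\sum_jf_{jb}g_{jlb}\le w_b\lambda_lW$. We also have

$$\sum_{l,b}\sqrt{w_b\lambda_l}\le\sqrt{KM^2N}\le N/M. \tag{6}$$

It follows that $R\ge I(\sigma)-\sqrt W N/M$, and so $R'\ge I(\sigma)-3LWN/M$.

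It remains to implement a vector $z\in\mathcal Y_b$ under choice. Put $u_j=z_j/f_{jb}$, and let $S$ contain each $j$ independently with probability $u_j$. Write $A_l=1+v_l(H_b)$ and $x_l=\sum_{j\notin\mathcal H}v_{jl}u_j$. Given $j\in S$, the mean of $1+v_l(S)$ is at most $A_l+x_l+1/M$. By Jensen's inequality,

$$z_j-\mathbb EP_j(S)\le\sum_lu_jv_{jl}\Big[\frac{\lambda_l}{A_l+s_{lb}}-\frac{\lambda_l}{A_l+x_l+1/M}\Big]\le\sum_lu_jv_{jl}\,\theta_{lb}\,\frac{(x_l+1/M-s_{lb})^+}{A_l+x_l+1/M}.$$

We have $\sum_ju_jv_{jl}\le A_l+x_l$ and $\sum_jg_{jlb}z_j=\theta_{lb}x_l$. Summing over $j$ therefore gives

$$\sum_j\big(z_j-\mathbb EP_j(S)\big)^+\le\frac\lambda M+\sum_l\theta_{lb}(x_l-s_{lb})^+=\frac\lambda M+\frac{\varphi_b(z)}{w_b}. \tag{7}$$

Simulate a policy that attains $R'$, and offer a fresh set $S$ of this form in every period. Lemmas 1 and 2, together with (7), give $V\ge R'-N/M$. $\square$

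For the reverse inequality, we let a near-optimal policy generate a random plan and then condition on that plan.

**Lemma 6** *There is a plan $\sigma$ with $I(\sigma)\ge V-8LWN/M$.*

**Proof:** Apply Lemma 4 with $\mathcal E_b=\{P(S):S\subset\mathcal J\}$ and no costs. Since $R\ge V$, there is a deterministic policy that offers one set $S_b$ throughout epoch $b$ and satisfies

$$\mathbb E\,G(Q)\ge V-4LWN/M.$$

The set $S_b$ is a function of the earlier requests. Define a random plan by

$$H_b=S_b\cap\mathcal H,\qquad s_{lb}=\lceil Mv_l(S_b\setminus\mathcal H)\rceil/M.$$

Rounding raises each logit denominator by at most $1/M$. Thus $f_{jb}\ge(1-1/M)P_j(S_b)$, and

$$\sum_j(P_j(S_b)-f_{jb})^+\le\lambda/M. \tag{8}$$

For each plan $\sigma$ of positive probability, consider its transformed problem. Apply Lemma 2 there, taking as the simulated process the request sequence above, conditioned on producing the plan $\sigma$. In the notation of Lemma 3, the shortfall for itinerary $j$ in period $t$ of epoch $b$ is

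$$(y^\sigma_{jt}-f_{jb})^+\le(y^\sigma_{jt}-P_j(S_b))^++(P_j(S_b)-f_{jb})^+.$$

Averaging over $\sigma$ restores the unconditioned law of the simulated sequence. By (1), (8) and Lemma 3, the average of the expected fares is at least

$$V-\frac{4LWN}M-\sqrt{4KWM^3N}-\frac NM\ \ge\ V-\frac{7LWN}M, \tag{9}$$

where we used $KM^5\le N$. Fix a plan whose expected fares reach this bound.

We finally bound its overflow cost. Every accepted request in epoch $b$ belongs to $S_b$, which is known at the start of the epoch and satisfies $v_l(S_b\setminus\mathcal H)\le s_{lb}$. The load on virtual leg $(l,b)$ is at most the load that would result from accepting all real requests in $S_b$. Given the past, the latter is a sum of independent variables in $[0,1]$, with mean

$$w_b\theta_{lb}v_l(S_b\setminus\mathcal H)\le w_b\theta_{lb}s_{lb}\le w_b\lambda_l.$$

Its expected overflow is at most its standard deviation, which is at most $\sqrt{w_b\lambda_l}$. By (6), the total expected cost is at most $N/M$. $\square$

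Combining the last two lemmas gives the reduction.

**Theorem 1** *If Assumption 1 holds and $KM^5\le N$, then*

$$V-\frac{8LWN}{M}\ \le\ \max_\sigma I(\sigma)\ \le\ V+\frac{4LWN}{M}.$$

*In particular, if $N\ge K$ and $M=\lfloor(N/K)^{1/5}\rfloor$, then*

$$\Big|V-\max_\sigma I(\sigma)\Big|\le16\,LW\,K^{1/5}N^{4/5}.$$

Under independent demand, the randomized linear program lies between the optimal revenue and the deterministic linear program. Example 1 shows that a calendar can violate the first inequality by a constant fraction. Problem (2) restores both, up to the error of the reduction.

**Corollary 1** *Under the assumptions of Theorem 1, we have $V-8LWN/M\le Z_{RLP}\le Z_{LP}+N/M$.*

**Proof:** The sales and overflows of any policy for the transformed problem are feasible in (2), which gives the first inequality.

For the second, fix a plan and let $w_bz_{jb}$ be the expectation of an optimal $y_{jb}$ in (2). By convexity, the expected optimal value is at most $\sum_b[w_b\,r\cdot z_b-\varphi_b(z_b)]$, with $\varphi_b$ as in Lemma 5. Let $\hat z_b$ be the coordinatewise minimum of $z_b$ and the corresponding vector $\mathbb EP(S)$ in (7). By Lemma 1, the vector $\sum_bw_b\hat z_b/\tau$ is feasible for the program defining $Z_{LP}$. By (7), its objective value is at least the preceding bound less $N/M$. $\square$

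In Example 1 all itineraries are minor. If a plan gives each leg expected demand $d$, then its virtual legs have total capacity $n(1-d)$. The expected value of (2) is thus at most

$$n\min\{1-e^{-d},\,1-d\}+O(1)\le x^*n+O(1).$$

Together with Corollary 1, this gives $Z_{RLP}/V\to1$ as $M\to\infty$ with $M^5\le n$.

Our transformation does need many customers per segment. Give each of $K$ segments two private one-seat flights of fare one and weight two, and let $\tau=8K$ and $\lambda_l=1/\tau$, so that $N=K$. All itineraries are major. As $K\to\infty$, no plan earns more than $2(1-e^{-2/5})\approx0.659$ per segment. Offering all remaining seats earns $2+4e^{-4/5}-6e^{-2/3}\approx0.717$ per segment.

## 5 TWO SPECIAL CASES

### 5.1 A SINGLE CUSTOMER SEGMENT

Suppose that $K=1$ and $\lambda=1$, so that $N=\tau$. We drop Assumption 1 and place no bound on $L$ or $W$. For $k\in\{0,\dots,\tau\}$, let $I_k$ be the optimal revenue of the following problem on the original network. Requests for itinerary $j$ follow independent Poisson processes of rate $v_j$ on $[0,\tau-k]$, and at most $k$ tickets may be sold in total.

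**Theorem 2** *There is an absolute constant $C$ such that, whenever $K=1$, $\lambda=1$ and $\tau\ge2$,*

$$V-C\sqrt{\tau\ln\tau}\ \le\ \max_kI_k\ \le\ V+\sqrt\tau.$$

**Proof:** Extend the request processes to $[0,\infty)$, and add a private Poisson process of rate one to represent customers who do not buy.

For the upper bound, we use the following fact from Gallego et al. (2015). If $y\ge0$, $y_0+\sum_jy_j=1$ and $y_j\le v_jy_0$ for all $j$, then $(y_j:j\in\mathcal J)$ is a convex combination of the vectors $P(S)$.

Take a policy for the problem defining $I_k$, and let it deny all requests after time $\tau-k$. Cut time into pieces at its sales and at the private points. Given the past, the probability $y_0$ that a piece ends at a private point equals the expected length of the piece. The probability $y_j$ that it ends with a sale of $j$ is at most $v_j$ times this expected length. By the stated fact and Lemma 1, the outcome of piece $t$ can be reproduced with customer $t$. The rest of the history of the piece is drawn privately from its conditional law.

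At most $k+X$ pieces end by time $\tau-k$, where $X$ is Poisson with mean $\tau-k$. Stopping after $\tau$ pieces therefore loses at most $\mathbb E(X-\mathbb EX)^+\le\sqrt\tau$.

For the lower bound, take an optimal deterministic policy under choice, with offer sets $S_t$, and let $\kappa$ be its number of sales. For each possible value $k$, simulate its outcomes conditioned on $\kappa=k$. To obtain the real outcome of step $t$, wait for the next point that is either private or a request in $S_t$, denying all other requests. This point is a request for $j$ with probability $P_j(S_t)$. The waiting time is $q_tE_t$, where $q_t=1/(1+v(S_t))$ and the $E_t$ are independent standard exponentials, independent of all outcomes.

By Lemmas 2 and 3, the resulting policy sells at most $k$ tickets. Its expected revenue, averaged over the law of $\kappa$, is at least $V-\sqrt{2\tau\ln(\tau+1)}$. The time $\Theta$ that it uses satisfies

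$$\Theta-(\tau-\kappa)=\sum_tq_t(E_t-1)+\sum_t\big[q_t-\mathbf 1(\text{no simulated sale in step }t)\big].$$

After averaging over $\kappa$, the simulated sequence has its original law, so the second sum is a martingale with increments bounded by one. Apply Azuma's inequality to it, and Bernstein's inequality to the first sum given the simulated sequence. For an absolute constant $C'$ and $x=\lceil C'\sqrt{\tau\ln\tau}\rceil$, we get $\mathbb P\{\Theta>\tau-\kappa+x\}\le2/\tau$.

Put $k'=(k-x)^+$, and stop the policy at time $\tau-k'$ or after $k'$ sales, whichever comes first. It is now feasible for $I_{k'}$. If $k<x$, stopping loses at most $x$. Otherwise it loses at most $x+\tau\mathbf 1(\Theta>\tau-k+x)$. The average loss is at most $x+2$, so some $k'$ satisfies the bound. $\square$

For this family, the order of the error is right up to the logarithm. With one itinerary of fare and weight one and ample capacity, $V=\tau/2$. With $X$ as above, $I_k=\mathbb E\min\{k,X\}=\tau/2-\mathbb E|X-k|/2$, which is $\tau/2-\Omega(\sqrt\tau)$ uniformly in $k$.

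### 5.2 PARALLEL FLIGHT LEGS

We return to $K$ segments and suppose that every itinerary takes one seat on one leg. Leg $i$ carries a set $\mathcal J_i$ of itineraries with arbitrary fares, and we may assume $c_i\le\tau$. The legs of the transformed problem now interact only through the virtual legs. We track small legs exactly and large legs in expectation, an idea used by Anari et al. (2019) for laminar constraints.

**Theorem 3** *Suppose that Assumption 1 holds, every itinerary takes one seat on one leg, and $KM^6\le N$. By solving at most $e^{2KWM^3}$ linear programs of size polynomial in $|\mathcal J|$, $K$ and $\tau$, we obtain a policy that takes polynomial time per period and earns at least $V-12WN/\sqrt M$.*

**Proof:** Let $d_i=\tau\sum_{j\in\mathcal J_i}p_j$, so that $\sum_id_i\le WN$. Call leg $i$ *large* if $d_i>M^2$, and *small* otherwise. For each plan, with $b$ denoting the epoch of period $t$, maximize $\sum_{j,t}r_jy_{jt}$ subject to

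$$0\le y_{jt}\le f_{jb},\qquad\sum_jg_{jlb}y_{jt}\le\theta_{lb}s_{lb}\quad\text{for all }l,t,\qquad\sum_t\sum_{j\in\mathcal J_i}y_{jt}\le c_i\quad\text{for large }i.$$

For each small leg, add variables $\pi_{it}(x)$ and $y_{jt}(x)$. They represent the probability of having $x$ seats in period $t$, and of having $x$ seats and selling $j$. Require

$$y_{jt}=\sum_xy_{jt}(x),\qquad0\le y_{jt}(x)\le f_{jb}\pi_{it}(x),\qquad\pi_{i,t+1}(x)=\pi_{it}(x)+\sum_{j\in\mathcal J_i}[y_{jt}(x+1)-y_{jt}(x)],$$

with $\pi_{i1}(x)=\mathbf 1(x=c_i)$ and $y_{jt}(0)=y_{jt}(c_i+1)=0$.

The policy in Lemma 6 accepts only requests in $S_b$, so its sale probabilities are feasible for the program of its plan. By (9), the best of these programs has value $Z\ge V-7WN/M$.

From an optimal solution, define a simulated process with remaining seats $X_{it}$. Set $u_{jt}=y_{jt}/f_{jb}$ on large legs and $u_{jt}=y_{jt}(X_{it})/(f_{jb}\pi_{it}(X_{it}))$ on small legs. Let $S_t$ contain each $j$ independently with probability $u_{jt}$. Independently draw at most one itinerary with probabilities $f_{jb}$, and count it as a simulated request if it lies in $S_t$.

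By induction, $X_{it}$ has law $\pi_{it}$ on each small leg, and $j$ is requested with probability $y_{jt}$. Small legs never overflow. On a large leg, the expected overflow is at most $\sqrt{d_i}\le d_i/M$. Thus $\mathbb E\,G(Q)\ge Z-WN/M$.

Offer $S_t$ to the real customer and apply Lemma 2, counting $S_t$ as part of the simulated past. By (7) with $u$ the indicator of $S_t$, the expected shortfall in period $t$ is at most

$$\frac\lambda M+\sum_l\lambda_l\,\mathbb E\big(v_l(S_t\setminus\mathcal H)-s_{lb}\big)^+.$$

The linear program ensures that $v_l(S_t\setminus\mathcal H)$ has mean at most $s_{lb}$, so we only need its variance. Given the seats, its variance is at most $W/M$. Its conditional mean is a function of the independent random inputs of the earlier periods. Resampling the inputs of one period affects only the legs of the two itineraries drawn. A small leg $i$ changes this conditional mean by at most $v_l(\mathcal J_i)$, and a large leg does not change it. The Efron–Stein inequality bounds the variance of the conditional mean by

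$$2\sum_{i\text{ small}}d_i\,v_l(\mathcal J_i)^2\le\frac{2WM^4}{\tau\lambda_l},$$

where we used $\tau\lambda_lv_l(\mathcal J_i)\le d_i\le M^2$. The total shortfall is therefore at most

$$\frac NM+N\sqrt{\frac WM}+M^2\sqrt{2WKN}\le\frac{4WN}{\sqrt M}.$$

Adding the three losses gives the bound. The coupling in Lemma 2 and the removal of denials in Lemma 1 use only the explicit probabilities $f_{jb}$ and $P_j(S)$, so they take polynomial time. $\square$

Taking $M=\lceil(12W/\epsilon)^2\rceil$ gives a loss of at most $\epsilon N$ whenever $N\ge KM^6$. For fixed $K$, $W$ and $\epsilon$, the number of linear programs is constant.

## 6 CONCLUSIONS

Kunnumkal and Topaloglu (2010) proposed to settle the choice component of a network problem first and to treat what remains as independent demand. For stationary mixed logit choice with bounded weights and itinerary sizes, we showed that this can be done with a vanishing error per customer at any capacities, provided that there are many customers per segment. The first stage fixes the major itineraries and the total weight of the open minor ones, rather than the whole offer set.

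The results have limits. The errors are additive, the constants are large, and we do not know whether the exponent in Theorem 1 is best possible. The search over plans is exponential in $K$, and the transformed problem can itself be hard on a general network. Also, Lemma 4 is an existence result. For several segments on a general network, it remains open whether an arbitrary policy for the transformed problem can be converted efficiently into a comparable policy under choice.

## REFERENCES

- Akan, M. and Ata, B. (2009), 'Bid-price controls for network revenue management: Martingale characterization of optimal bid prices', *Mathematics of Operations Research* **34**(4).
- Anari, N., Niazadeh, R., Saberi, A. and Shameli, A. (2019), Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection, in *Proceedings of the ACM Conference on Economics and Computation*.
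- Aouad, A. and Segev, D. (2023), 'The stability of MNL-based demand under dynamic customer substitution and its algorithmic implications', *Operations Research* **71**(4).
- Chatterjee, S. and Dembo, A. (2016), 'Nonlinear large deviations', *Advances in Mathematics* **299**.
- Fadin, M. and Topaloglu, H. (2026), Killing the case for randomization in dynamic assortment optimization, arXiv:2607.00328.
- Feng, Y., Niazadeh, R. and Saberi, A. (2024), 'Near-optimal Bayesian online assortment of reusable resources', *Operations Research* **72**(5).
- Fiig, T., Isler, K., Hopperstad, C. and Belobaba, P. (2010), 'Optimization of mixed fare structures: Theory and applications', *Journal of Revenue and Pricing Management* **9**.
- Gallego, G., Ratliff, R. and Shebalov, S. (2015), 'A general attraction model and sales-based linear program for network revenue management under customer choice', *Operations Research* **63**(1).
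- Guerra, F. and Toninelli, F. L. (2002), 'The thermodynamic limit in mean field spin glass models', *Communications in Mathematical Physics* **230**.
- Jasin, S. and Kumar, S. (2012), 'A re-solving heuristic with bounded revenue loss for network revenue management with customer choice', *Mathematics of Operations Research* **37**(2).
- Kunnumkal, S. (2014), 'Randomization approaches for network revenue management with customer choice behavior', *Production and Operations Management* **23**(9).
- Kunnumkal, S. and Topaloglu, H. (2010), A randomized linear program for the network revenue management problem with customer choice behavior, Manuscript dated June 1, 2010.
- Li, G., Wang, Z. and Zhang, J. (2026), Constant regret in network revenue management with multinomial logit choice, arXiv:2612.29836.
- Liu, Q. and van Ryzin, G. (2008), 'On the choice-based linear programming model for network revenue management', *Manufacturing & Service Operations Management* **10**(2).
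- Ma, W., Simchi-Levi, D. and Zhao, J. (2021), 'Dynamic pricing (and assortment) under a static calendar', *Management Science* **67**(4).
- Ma, Y., Rusmevichientong, P., Sumida, M. and Topaloglu, H. (2020), 'An approximation algorithm for network revenue management under nonstationary arrivals', *Operations Research* **68**(3).
- Marton, K. (1986), 'A simple proof of the blowing-up lemma', *IEEE Transactions on Information Theory* **32**(3).
- Marton, K. (1996), 'A measure concentration inequality for contracting Markov chains', *Geometric and Functional Analysis* **6**(3).
- Talluri, K. (2010), A randomized concave programming method for choice network revenue management, Working paper, Universitat Pompeu Fabra.
- Talluri, K. and van Ryzin, G. (1999), 'A randomized linear programming method for computing network bid prices', *Transportation Science* **33**(2).
- Walczak, D., Mardan, S. and Kallesen, R. (2010), 'Customer choice, fare adjustments and the marginal expected revenue data transformation', *Journal of Revenue and Pricing Management* **9**.
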